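# The Minimax Delay of Online Change-Point Detection in Linear Regression with an Unknown Pre-Change Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how quickly a change in a $p$-dimensional linear regression model can be detected when the pre-change coefficient, the post-change coefficient and the covariance of the Gaussian explanatory variables are all unknown. Suppose that the change follows $m$ observations, and let $1/\gamma$ be the false alarm rate. For unrestricted changes and $\sqrt{p\log\gamma}\lesssim m\lesssim p$, we show that the minimax delay is of order $\min\{\sqrt{p\log\gamma},\,(p/m)^K\log\gamma\}$. The exponent $K$ is an explicit integer: it is the worst-case number of conjugate gradient iterations needed to solve the normal equations to within half the size of the change. We also determine the delay for shorter and longer histories. For changes in $s$ coordinates, a delay of order $\log\gamma$ is attainable if and only if $m\gtrsim\log\gamma+s\log(ep/s)$, even though the pre-change coefficient may be dense. One online algorithm attains all these rates at an average cost of $O(p\log k)$ per observation up to time $k$. The lower bounds hold for all procedures, whatever their complexity.**

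***Index Terms*—Change-point detection; conjugate gradient method; high-dimensional regression; minimax lower bound; sequential analysis.**

## I. Introduction

A regression model that is used for a long time has to be monitored, because the relation it describes may change. When there are many explanatory variables, a change may arrive long before the original model has been learned. The observer then has to decide that the coefficients have moved without knowing where they were.

Geng, Zhang, Huie and Lai [1] studied the online detection of a sparse change in a high-dimensional regression. They proposed the parallel-sum algorithm, which uses only the correlations between the response and the individual variables. They also argued that detecting an $s$-sparse change takes fewer observations than the $s\log p$ needed to recover it. Their theory assumes that the pre-change coefficient is known exactly. Their real-data example, however, has $359$ variables and about $60$ pre-change observations. This raises two questions. How quickly can a change be detected after so short a history? Can an algorithm of low complexity be optimal?

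In this paper we answer both questions for Gaussian designs with an unknown, well-conditioned covariance. Let $\ell$ and $N$ be the smaller and the larger of the pre-change and post-change sample sizes. We propose an algorithm, called the probe algorithm, which detects the change once $\ell\gtrsim\log\gamma$ and one of the following holds:
$$
\ell\gtrsim\sqrt{p\log\gamma},\qquad \ell\gtrsim(p/N)^K\log\gamma,\qquad N\gtrsim s\log(ep/s).
$$
We then prove that every procedure needs the same conditions, with $s\log(e+p/s^2)$ in the last one. The two results match up to constants when $s\le p^{1/2-\delta}$ or $s\ge\delta p$ for a fixed $\delta>0$. For other $s$ they differ by at most one logarithmic factor in the last condition. The history needed for a delay of order $\log\gamma$ is determined up to constants for every $s$.

The exponent $K$ equals one for an isotropic design, and it grows without bound with the condition number when the covariance is unknown. Hence a bounded condition number affects the exponent of the delay, and not only its constant.

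Classical quickest detection theory [2]–[4] takes the pre-change model as known and the dimension as fixed. The monitoring scheme of [5] estimates the baseline in fixed dimension. The recent plug-in procedure of [6] uses, in its Gaussian example, windows longer than the dimension. The closest high-dimensional results are offline. Gao and Wang [7] remove a dense baseline by a projection, which requires more than $p$ observations, and they analyze samples of proportional sizes. Cho, Kley and Li [8] and Cho and Li [9] scan differences of sample correlations. For a change of constant size, their guarantees require the *shorter* segment to have length about $s\log p$ or $\sqrt p$. The lower bound of [9] is a worst case over the location of the change, so it does not describe how a long segment compensates for a short one. That tradeoff is what determines the online delay.

Several of our ideas come from other problems. Tradeoffs between unequal sample sizes are known in distribution testing [10], [11], and our case $K=1$ resembles the product law in [11]. Kong and Valiant [12] used polynomial approximation and unbiased estimates of covariance powers to estimate explained variance from $o(p)$ samples, and proved lower bounds for that one-sample problem. Our hard instance randomizes the classical worst case for Krylov methods [13]. One of our predictors uses Blackwell approachability [14] to obtain a form of multiaccuracy [15]. The lower bound uses the cavity method [16], the prior of sparse superposition codes [17], and a transportation argument in the spirit of [18], [19].

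Section II states the model. Section III gives the algorithm and the main results, Section IV works out examples, and Section V concludes. The proofs are in the appendices.

## II. Model

Let $x_1,x_2,\ldots$ be i.i.d. $\mathcal N(0,R)$ vectors in $\mathbb R^p$, and let $\epsilon_1,\epsilon_2,\ldots$ be i.i.d. $\mathcal N(0,1)$ and independent of them. The observer sees the pairs $(x_k,y_k)$ in order, where
$$
y_k=\begin{cases}\beta_0^Tx_k+\epsilon_k,&k\le m,\\ \beta_1^Tx_k+\epsilon_k,&k>m.\end{cases}\tag{1}
$$
All of $m,R,\beta_0,\beta_1$ are unknown. Write $a=\beta_1-\beta_0$ and $\|v\|_R^2=v^TRv$. The parameters are called *admissible* if $a$ has at most $s$ nonzero entries and
$$
I\preceq R\preceq\kappa I,\qquad \|\beta_0\|_R,\ \|\beta_1\|_R\le B,\qquad \|a\|_R\ge\rho.\tag{2}
$$
Here $1\le s\le p$, $\kappa\ge1$ and $0<\rho\le2B$ are known. The choice $s=p$ allows unrestricted changes. The letters $c,C$ denote positive constants that depend only on $\kappa,B,\rho$ and may change from line to line.

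Let $P_m$ be the law in (1), and let $P_\infty$ be the law with no change. A detection procedure is a possibly randomized stopping time $\tau$ such that
$$
P_\infty(\tau=k)\le1/\gamma\quad\text{for all }k\text{ and all }R,\beta_0\text{ as in (2)}.\tag{3}
$$
This controls both false alarm measures of [1]. The average run length is at least $\gamma/2$. Under any prior on $m$, the probability of false alarm is at most $\mathbb E[m]/\gamma$.

Lorden's worst case over the change-point is not informative here, since a change at $m=0$ cannot be told from no change. We therefore measure the delay by a quantile, as in [20], and study it as a function of $m$. A pair $(m,n)$ is *achievable* if some procedure satisfies
$$
P_m(m<\tau\le m+n)\ge0.9\quad\text{for all admissible parameters}.\tag{4}
$$
Throughout the paper we assume, for a large constant $\gamma_0$, that
$$
\gamma\ge\max\{p^2,\gamma_0\},\qquad 1\le m\le\gamma/100,\qquad 1\le n\le\gamma^{3/4}.\tag{5}
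$$
The last two conditions keep the history and the delay short compared with the time to a false alarm. The *minimax delay* $D(m)$ is the least achievable $n$, with $D(m)=\infty$ if there is none in this range. We use the notation
$$
L=\log\gamma,\quad \ell=\min\{m,n\},\quad N=\max\{m,n\},
$$
$$
H_+=s\log(ep/s),\qquad H_-=s\log(e+p/s^2).
$$

To define the exponent, let
$$
E_j=\min_{\deg Q\le j,\ Q(0)=1}\ \max_{\lambda\in[1,\kappa]}|Q(\lambda)|,\qquad K=\min\{j\ge1:2BE_j<\rho\}.\tag{6}
$$
The number $BE_j$ is the classical worst-case $R$-norm error after $j$ conjugate gradient iterations. If $\kappa=1$, then $K=1$. If $\kappa>1$, the minimizer is a rescaled Chebyshev polynomial. It has $j$ roots in $[1,\kappa]$ and takes the values $\pm E_j$ alternately at $j+1$ points of this interval. In that case
$$
K=1+\left\lfloor\frac{\operatorname{arccosh}(2B/\rho)}{\operatorname{arccosh}\frac{\kappa+1}{\kappa-1}}\right\rfloor.\tag{7}
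$$
In both cases we write the minimizer of degree $K$ as $\prod_{i=1}^K(1-\lambda/\lambda_i)$, with $\lambda_i\in[1,\kappa]$.

## III. The Probe Algorithm and Its Optimality

### A. Limitations of Existing Approaches

The parallel-sum algorithm starts by subtracting $\beta_0^Tx_k$ from $y_k$. When $m\ll p$, a dense $\beta_0$ cannot be estimated accurately. One could monitor the variance of $y_k$ instead, but it does not change when $\|\beta_0\|_R=\|\beta_1\|_R$. One could also compare the vectors $y_kx_k$ on two segments, but the norm of this difference is dominated by noise from the shorter segment.

Our starting point is the scalar $y_k^2-2y_kw^Tx_k$, for a vector $w$ to be chosen. At the change its mean moves by
$$
\theta=\|a\|_R^2+2a^TR(\beta_0-w)=-\|a\|_R^2+2a^TR(\beta_1-w).\tag{8}
$$
Thus $w$ need not be close to $\beta_0$ or $\beta_1$. It only has to be accurate in the single unknown direction $Ra$. The price of using it is a variance of order $1+\|w\|^2$. We construct such vectors from data on either side of the change.

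### B. The Probe Algorithm

For a set $\mathcal I$ of times, let $V_{\mathcal I}$ and $\mu_{\mathcal I}$ be the averages of $y_k^2$ and $y_kx_k$ over $\mathcal I$. An *epoch* is an interval $(h,2h]$ with $h$ a power of two. Each epoch with $h\ge K$ trains two predictors.

*Chebyshev predictor.* Take $K$ consecutive batches of $\lfloor h/K\rfloor$ observations. Put $w_0=0$ and
$$
w_i=w_{i-1}+\lambda_i^{-1}\operatorname*{avg}_{k\in\text{batch }i}x_k(y_k-x_k^Tw_{i-1}),\qquad i=1,\ldots,K.\tag{9}
$$
The output is $w_K$.

*Feedback predictor.* Number the observations of the epoch $1,\ldots,h$. Put $\eta=\sqrt{\log(ep/s)/h}$, $G_0=0$ and
$$
w_i=B\,\frac{\sinh(\eta G_{i-1})}{\|\sinh(\eta G_{i-1})\|},\qquad G_i=G_{i-1}+x_i(y_i-x_i^Tw_i).\tag{10}
$$
Here $\sinh$ acts on each coordinate, and $w_i=0$ if $G_{i-1}=0$. The output is the average of $w_1,\ldots,w_h$. The entries of $G_i$ are the correlation sums used in [1], now computed from residuals. The feedback keeps them small.

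At time $k$, put $L_k=\log(\gamma k)$. Consider every power of two $b$ that divides $k$ and satisfies $L_k\le b\le k/4$. Let $\mathcal I=(0,b]$ and $\mathcal I'=(k-b,k]$. A *probe* is a pair $(\chi,w)$ of one of the following kinds:

1. the contrast probe, with $\chi=0$ and $w=\mu_{(k-2b,k-b]}-\mu_{(b,2b]}$;
2. a trained probe, with $\chi=1$ and $w$ equal to either predictor from an epoch with $b\le h$ and $2h\le k-b$.

For each probe compute
$$
T=\chi(V_{\mathcal I'}-V_{\mathcal I})-2w^T(\mu_{\mathcal I'}-\mu_{\mathcal I}).
$$
The algorithm stops at the first time $\tau_*$ at which some probe gives
$$
|T|>C_0(1+\|w\|)\sqrt{L_k/b}.\tag{11}
$$

**Theorem III.1.** *There are constants $C_0,C_1$ such that $\tau_*$ satisfies (3), and satisfies (4) whenever $\ell\ge C_1L$ and at least one of the following holds:*
$$
\text{(i) }\ell\ge C_1\sqrt{pL};\qquad\text{(ii) }\ell\ge C_1L(p/N)^K;\qquad\text{(iii) }N\ge C_1H_+.
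$$

*Proof:* See Appendix A. ∎

### C. The Lower Bound and the Minimax Delay

The next theorem is the main result of the paper.

**Theorem III.2.** *If $(m,n)$ is achievable, then $\ell\ge cL$ and*
$$
e^{CN/s}\,\ell\left[\Big(\frac Np\Big)^K+\frac\ell p+\frac1{\sqrt p}\right]+\frac\ell s\ \ge\ cL.\tag{12}
$$

*Proof:* See Appendix B. ∎

To compare the two theorems, let $\psi(m;H)$ be the least real $n$ such that
$$
\ell\ge L\quad\text{and}\quad\Big[\ \ell\ge\sqrt{pL}\ \text{ or }\ \ell\ge L(p/N)^K\ \text{ or }\ N\ge H\ \Big],\tag{13}
$$
with $\psi=\infty$ if there is none.

**Corollary III.3.** *The following hold for every $s$.*

*(a) $c\,\psi(Cm;H_-)\le D(m)\le C\,\psi(cm;H_+)$.*

*(b) If $m\ge C(L+H_+)$, then $D(m)\le CL$. Conversely, for each $\alpha\ge1$ there is $c_\alpha>0$, depending only on $\alpha,\kappa,B,\rho$, such that $D(m)\le\alpha L$ implies $m\ge c_\alpha(L+H_+)$.*

*The single procedure $\tau_*$ attains the upper bounds for all $m$ in (5).*

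*Proof:* See Appendix C. ∎

**Remark III.4.** 1) The hard instance explains the exponent. It contains hidden directions $u_1,\ldots,u_K$. On the longer segment, the response is correlated only with the projection of $x$ on $u_1$, and each projection is correlated only with its neighbors. The change alters only the correlation between the response and the last projection. The observer must follow the chain to find $u_K$, and each link loses a factor $N/p$ in squared correlation.

2) Part (b) qualifies the observation in [1] that detection is cheaper than recovery. With an unknown baseline, the recovery cost $s\log(ep/s)$ disappears from the delay precisely when that many observations precede the change. The dense vector $\beta_0$ never has to be learned.

3) The proofs give the same conditions for testing the equality of two regressions from samples of sizes $m$ and $n$ at level $1/\gamma$.

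### D. Implementation and Discussion

Each observation belongs to at most one epoch and updates (9) and (10) in $O(p)$ operations. The block averages are differences of running sums of $(y_k^2,y_kx_k)$. It suffices to store these sums at the powers of two and at the last three multiples of each power of two. The memory is therefore $O(p\log k)$ numbers.

Scale $b$ is tested once every $b$ steps, against $O(\log k)$ probes. Hence the first $k$ steps cost $O(kp\log k)$ in total. For comparison, the untruncated parallel-sum algorithm costs $O(kp)$ at step $k$ alone. In the ranges where our bounds match, unlimited computation improves the required sample sizes only by a constant factor.

Our results concern orders of magnitude at fixed $\kappa,B,\rho$, and we have not optimized the constants. They also use a random design, whereas [1] treats deterministic designs.

## IV. Examples

We evaluate (13) in two cases where $H_-$ and $H_+$ have the same order. By Corollary III.3, the formulas give $D(m)$ up to constant factors in the values and in the thresholds.

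First consider unrestricted changes, so that $s=p$, and suppose $L\le p$. Then
$$
\psi(m;p)=\begin{cases}
\infty,&m<L,\\
p\,(L/m)^{1/K},&L\le m<\sqrt{pL},\\
\sqrt{pL},&\sqrt{pL}\le m\le p\,(L/p)^{1/(2K)},\\
L\,(p/m)^K,&p\,(L/p)^{1/(2K)}\le m\le p,\\
L,&m\ge p.
\end{cases}
$$
In the second regime, the observer trains on post-change data and uses the result to examine the short history. When $K\ge2$, the delay drops abruptly at $m\asymp\sqrt{pL}$, by a factor of order $(p/L)^{(K-1)/(2K)}$.

For instance, $\kappa=9$ and $B=2\rho$ give $K=3$. Take $m=p^{0.9}$ and $\gamma=p^2$. The minimax delay is then of order $p^{0.3}\log p$. It would be $p^{0.1}\log p$ if the design were known to be isotropic. The guarantee obtained from the shorter segment alone is $\sqrt{p\log p}$.

Next consider $s\le p^{1/2-\delta}$ with $p$ large, so that $H=H_+\asymp s\log p$ is at most $\sqrt{pL}$. Then
$$
\psi(m;H)=\begin{cases}\infty,&m<L,\\ H,&L\le m<H,\\ L,&m\ge\max\{L,H\}.\end{cases}
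$$
Here $s\log p$ observations are needed on one side of the change, and either side will do.

## V. Conclusion

We have characterized the delay of online change detection in high-dimensional regression with an unknown baseline, and attained it with an algorithm of nearly linear cost. The delay decays as a power of the length of the history, and the power is a conjugate gradient iteration count. Sharp constants remain open. So does the exact order of the delay for intermediate sparsity when $N$ lies between $H_-$ and $H_+$.

## Appendix A: Proof of Theorem III.1

Every probe is computed from observations outside $\mathcal I\cup\mathcal I'$, so it is independent of these two blocks. Let $\theta$ be the mean of $T$ given the probe. With no change, $\theta=0$. If $\mathcal I$ precedes the change and $\mathcal I'$ follows it, then $\theta=-2w^TRa$ for the contrast probe, and $\theta$ is given by (8) for a trained probe. We use two lemmas.

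**Lemma A.1.** *If $C_0$ is large enough, then conditionally on the probe, $|T-\theta|$ exceeds the right side of (11) with probability at most $(\gamma k)^{-3}$.*

**Lemma A.2.** *Suppose that $(0,2b]$ precedes the change, $(k-2b,k]$ follows it, and the epoch $(h,2h]$ lies on one side of it. Each of the following holds with probability at least $0.95$.*

*(a) The contrast probe has $\|w\|^2\le C(1+p/b)$ and $|\theta|\ge2\rho^2-Cb^{-1/2}$.*

*(b) The Chebyshev predictor has $\|w\|^2\le C(1+p/h)^K$ and*
$$|\theta|\ge\rho(\rho-2BE_K)-C\sqrt{(1+p/h)^K/h}.$$

*(c) If $h\ge CH_+$, the feedback predictor has $\|w\|\le B$ and $|\theta|\ge\rho^2-C\sqrt{H_+/h}$.*

At most $k^2$ tests are made at time $k$. Lemma A.1 and the union bound therefore give (3).

To prove (4), let $b$ be the power of two in $(\ell/32,\ell/16]$, and let $k$ be the largest multiple of $b$ not exceeding $m+n$. Then $2b\le m\le k-2b$. By (5), $k\le\gamma$, so $L_k\le2L\le b$ when $C_1\ge64$.

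If $m\ge n/8$, let $h$ be the power of two in $(m/4,m/2]$. Its epoch precedes the change. Otherwise let $h$ be the power of two in $(n/8,n/4]$. Its epoch follows the change. In both cases $h\ge\max\{b,N/32\}$ and $2h\le k-b$, so this epoch is used at time $k$.

Under conditions (i), (ii) and (iii), respectively, the quantities
$$
(1+p/b)L/b,\qquad(1+p/h)^KL/b,\qquad L/b+H_+/h
$$
are at most $C/C_1$. Recall that $\rho>2BE_K$. For large $C_1$, Lemma A.2 shows that, with probability at least $0.95$, the corresponding probe has $|\theta|$ greater than twice its threshold. Lemma A.1 then gives $P_m(\tau_*\le k)\ge0.94$. Since $P_m(\tau_*\le m)\le m/\gamma\le0.01$, (4) follows. It remains to prove the lemmas.

### A. Proof of Lemma A.1

Given the probe, each summand $y_i(\chi y_i-2w^Tx_i)$ is a product of two centered Gaussian variables. Its sub-exponential norm is at most $C(1+\|w\|)$. Bernstein's inequality [21, Sec. 2.8] bounds the probability in question by
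$$
2\exp\big(-c\min\{C_0^2L_k,\ C_0\sqrt{L_kb}\}\big).
$$
Since $b\ge L_k$, this is at most $e^{-3L_k}$ for large $C_0$. ∎

### B. Proof of Lemma A.2

If a centered scalar $r$ is jointly Gaussian with $x\sim\mathcal N(0,R)$, then
$$
\operatorname{Cov}(rx)\preceq3\kappa\operatorname{Var}(r)\,I.\tag{14}
$$
We also use $\|a\|\le\|a\|_R\le2B$.

(a) The vector $w$ has mean $Ra$ and covariance at most $(C/b)I$. Moreover $\|Ra\|^2\ge\|a\|_R^2\ge\rho^2$. Markov's and Chebyshev's inequalities give the claim.

(b) Let $\beta$ be the coefficient in force during the epoch, and put $e_i=\beta-w_i$. Then
$$
e_i=(I-R/\lambda_i)e_{i-1}+\xi_i.
$$
Given the earlier batches, $\xi_i$ has mean zero and, by (14), covariance at most $C(1+\|e_{i-1}\|^2)I/h$. By induction, $1+\mathbb E\|e_i\|^2\le C(1+p/h)^i$. Unrolling the recursion gives
$$
|\mathbb E\,a^TRe_K|=\Big|a^TR\prod_{i=1}^K(I-R/\lambda_i)\beta\Big|\le\|a\|_RBE_K
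$$
and $\operatorname{Var}(a^TRe_K)\le C(1+p/h)^{K-1}/h$. By (8), $|\theta|\ge\|a\|_R^2-2|a^TRe_K|$. The claim follows as in (a).

(c) Let $\Phi(G)=\sum_{j=1}^p\cosh(\eta G_j)$ and $S=\sinh(\eta G_{i-1})$. Given the past, the increment in (10) has mean $R(\beta-w_i)$, and each of its coordinates has bounded sub-exponential norm. Since $R\succeq I$, for $S\neq0$ we have
$$
S^TR(\beta-w_i)\le B\|S\|_R-B\|S\|_R^2/\|S\|\le0.
$$
Now use
$$\cosh(u+v)\le\cosh u+v\sinh u+\tfrac12v^2e^{|v|}\cosh u.$$
The assumption on $h$ makes $\eta$ small, so $\mathbb E\Phi(G_i)\le(1+C\eta^2)\mathbb E\Phi(G_{i-1})$. Hence $\Phi(G_h)\le100p(ep/s)^C$ with probability at least $0.99$.

Let $G^*$ be the restriction of $G_h$ to $s$ coordinates that contain the support of $a$. The function $t\mapsto\cosh\sqrt t$ is convex, so $s\cosh(\eta\|G^*\|/\sqrt s)\le\Phi(G_h)$. On the preceding event this yields
$$
|a^TG_h|\le2B\|G^*\|\le C\sqrt{hH_+}.
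$$
Finally, $a^TG_h-h\,a^TR(\beta-w)$ is a sum of martingale differences with total variance at most $Ch$. Thus $|a^TR(\beta-w)|\le C\sqrt{H_+/h}$ with probability at least $0.95$, and (8) completes the proof. ∎

## Appendix B: Proof of Theorem III.2

We call the first $m+n$ observations *rows*. The $N$ rows of the longer segment are *long* and the other $\ell$ rows are *short*, with a tie broken arbitrarily.

Let $\mathbb P_0$ be any mixture of no-change laws of these rows allowed in (3). Let $\mathbb P_1$ be any mixture of admissible laws with a change after time $m$. If $(m,n)$ is achievable, the event $\{m<\tau\le m+n\}$ has probability at most $\gamma^{-1/4}$ under $\mathbb P_0$ and at least $0.9$ under $\mathbb P_1$. By data processing,
$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge0.9L/4-\log2\ge L/5.\tag{15}
$$

First take $R=I$. Give all rows the coefficient $(B,0,\ldots,0)^T$, except that under $\mathbb P_1$ the short rows have its negative. The divergence is $2B^2\ell$, so $\ell\ge cL$. This also proves (12) when $s$ is bounded by a constant. From now on $s$ is larger than a suitable constant.

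### A. The Hard Instance

**Lemma B.1.** *There are a symmetric tridiagonal $K\times K$ matrix $J$ with spectrum in $[1,\kappa]$ and vectors $b,b^*\in\mathbb R^K$ such that*
$$
\|b\|_J=\|b^*\|_J=B,\qquad\|b^*-b\|_J\ge\rho,
$$
*$Jb$ is supported on the first coordinate, and $J(b^*-b)$ is supported on the last.*

*Proof:* For $K=1$, take $J=1$ and $b=-b^*=B$.

For $K\ge2$, let $t_1<\cdots<t_K$ be the alternation points of the minimizer of degree $K-1$ in (6). Every polynomial $Q$ of degree at most $K-1$ satisfies
$$
Q(0)=\sum_i\omega_iQ(t_i),\qquad \omega_i=\prod_{l\ne i}\frac{t_l}{t_l-t_i}.
$$
The $\omega_i$ are nonzero and alternate in sign. Applying the identity to the minimizer shows that the numbers $\pi_i=E_{K-1}|\omega_i|$ sum to one.

Put $J=\operatorname{diag}(t_i)$ and $b_i=B\sqrt{\pi_i/t_i}$, so that $\|b\|_J=B$. If $Q(0)=1$, then
$$
\|Q(J)b\|_J\ge B\sum_i\pi_i|Q(t_i)|\ge BE_{K-1}\ge\rho/2,
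$$
by the minimality of $K$. Thus $b$ is at $J$-distance at least $\rho/2$ from $\mathcal V=\operatorname{span}(Jb,\ldots,J^{K-1}b)$. Let $b^*$ be the reflection of $b$ in $\mathcal V$ for the $J$-inner product. Then the norm conditions hold and $J(b^*-b)\perp\mathcal V$.

The vectors $Jb,\ldots,J^Kb$ are independent, by the Vandermonde determinant. In their Gram–Schmidt basis, $J$ is tridiagonal and both support conditions hold. ∎

Put $\sigma=\lfloor s/K\rfloor$, $M=\lfloor p/(K\sigma)\rfloor$ and $d=\sigma M$. Then $\sigma\ge s/(2K)$ and $d\ge p/(2K)$. Form $K$ disjoint groups of $d$ coordinates, and divide each group into $\sigma$ sections of $M$ coordinates. The unused coordinates will be independent standard normal variables with zero coefficients, and we ignore them.

Let $u_j$ be a random unit vector supported on group $j$, with one entry $\pm\sigma^{-1/2}$ in each section. All positions and signs are independent and uniform. Write $U=(u_1,\ldots,u_K)$, let $\Pi_j$ be the projection on group $j$, and define
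$$
R=\sum_jJ_{jj}\Pi_j+\sum_{j\ne l}J_{jl}u_ju_l^T,\qquad\beta=\sum_jb_ju_j,\qquad\beta^*=\sum_jb_j^*u_j.
$$
The eigenvalues of $R$ are eigenvalues or diagonal entries of $J$. Hence $R$ and the pair $\beta,\beta^*$, in either order, are admissible. Under $\mathbb P_0$ all rows have coefficient $\beta$. Under $\mathbb P_1$ the long rows have $\beta$ and the short rows have $\beta^*$.

Divide the coordinates of group $j$ by $\sqrt{J_{jj}}$, and divide $y$ by $\sqrt{1+B^2}$. For row $i$ of the rescaled data, put
$$
z_i=(z_{i0},\ldots,z_{iK})=(y_i,u_1^Tx_i,\ldots,u_K^Tx_i).
$$
Given $U$, the part of $x_i$ orthogonal to the $u_j$ is standard normal and independent of $z_i$. The vector $z_i$ is $\mathcal N(0,\Gamma)$ under $\beta$ and $\mathcal N(0,\Gamma^*)$ under $\beta^*$. Both matrices are positive definite and have unit diagonal. By Lemma B.1, $\Gamma$ is tridiagonal, and $\Gamma$ and $\Gamma^*$ have the same principal submatrix on the indices $0,\ldots,K-1$.

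We next give the observer extra information, which can only increase the divergence. Fix a constant $\delta\in(0,1)$ smaller than all eigenvalues of $\Gamma$ and $\Gamma^*$. For each short row, independently of $U$ and of the other rows, draw a pair
$$
\zeta_i^0\sim\mathcal N(0,\Gamma-\delta I),\qquad\zeta_i^1\sim\mathcal N(0,\Gamma^*-\delta I),
$$
coupled so that they agree in coordinates $0,\ldots,K-1$. Under $\mathbb P_h$, $h\in\{0,1\}$, generate $z_i$ from $\mathcal N(\zeta_i^h,\delta I)$. Let $\mathcal D$ consist of all the rows and all these pairs.

Given $U$ and the pairs, the rows are independent. Row $i$ has density $\exp f_i(z_i)$ relative to the standard Gaussian law. Here $f_i$ is the log density ratio to $\mathcal N(0,I)$ of $\mathcal N(0,\Gamma)$ for a long row, and of $\mathcal N(\zeta_i^h,\delta I)$ for a short row. It is quadratic, with a bounded nonrandom Hessian.

### B. Supporting Lemmas and Proof of the Theorem

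Fix either hypothesis. Draw $U'$ from the posterior given $\mathcal D$, conditionally independently of $U$. A prime marks a quantity computed with $U'$ in place of $U$. Note that $(\mathcal D,U')$ has the same law as $(\mathcal D,U)$. Define
$$
r_{ij}=\partial_jf_i(z_i),\qquad Y_j=\sum_ir_{ij}r'_{ij},\qquad q_j=u_j^Tu_j',
$$
with $q_0=1$ and $q_{K+1}=0$. For each $j$, the vector $r_j=(r_{ij})_i$ has independent centered Gaussian entries of bounded variance.

For a random variable, $\|\cdot\|_k$ denotes the $L^k$ norm. The letter $A$ denotes a quantity of the form $Ce^{CN/\sigma}$, whose constants may change from line to line. Constants may now also depend on $k$. Only finitely many values of $k$, determined by $K$, will be used.

**Lemma B.2.** *Let $Q_0,Q_1$ be probability laws with smooth densities $e^{F_0},e^{F_1}$ relative to a standard Gaussian law. Suppose that $\nabla^2F_0\succeq-\lambda I$ with $\lambda\ge0$, and put $I_h=\mathbb E_{Q_h}\|\nabla F_h\|^2$. Then*
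$$\mathrm{KL}(Q_1\|Q_0)\le(2+\lambda)(I_0+I_1).$$

**Lemma B.3.** *For $1\le j\le K$ and even $k\ge2$,*
$$
\|Y_j\|_k\le C\big[N(\|q_{j-1}\|_{2k}+\|q_{j+1}\|_{2k})+\sqrt N+\ell\,\big].
$$

**Lemma B.4.** *For $1\le j\le K$, even $k\ge2$, and $\sigma$ larger than a constant,*
$$
\|q_j\|_k\le A\big(\|Y_j\|_{2k}/d+d^{-1/2}\big)+C/\sigma.
$$

Since $\sqrt N/d\le Ad^{-1/2}$, Lemmas B.3 and B.4 give
$$
\|q_j\|_k\le A\Big[\frac Nd\big(\|q_{j-1}\|_{4k}+\|q_{j+1}\|_{4k}\big)+\frac\ell d+\frac1{\sqrt d}\Big]+\frac C\sigma.
$$
It follows by induction on $i=0,\ldots,K$ that
$$
\|q_j\|_k\le A\Big[\Big(\frac Nd\Big)^i+\frac\ell d+\frac1{\sqrt d}\Big]+\frac C\sigma\qquad\text{for all }j\ge i.\tag{16}
$$
Indeed, the case $i=0$ follows from $|q_j|\le1$. The inductive step uses $N/d\le A$ and $N/(d\sigma)\le A/d$.

Let $X$ be the $\ell\times d$ matrix formed by group $K$ of the short rows, and let $\mathcal S$ be the rest of $\mathcal D$. By the coupling, $(U,\mathcal S)$ has the same law under both hypotheses. Given $\mathcal S$, the log density of $X$ under $\mathbb P_h$, relative to the standard Gaussian law, is
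$$
F_h(X)=\log\sum_UP(U\mid\mathcal S)\prod_{i\text{ short}}\delta^{-1/2}\exp\Big(\frac{z_{iK}^2}2-\frac{(z_{iK}-\zeta_{iK}^h)^2}{2\delta}\Big).
$$
The function $F_h(X)+\|X\|_F^2/(2\delta)$ is a log-sum-exp of convex functions, so $\nabla^2F_h\succeq-\delta^{-1}I$. Row $i$ of $\nabla F_h$ is $\mathbb E_h[r_{iK}u_K^T\mid\mathcal D]$. Consequently
$$
\mathbb E_h\|\nabla F_h\|_F^2=\mathbb E_h\Big[q_K\sum_{i\text{ short}}r_{iK}r'_{iK}\Big]\le C\ell\|q_K\|_2.
$$
Apply Lemma B.2 given $\mathcal S$, average over $\mathcal S$, and use (16) with $i=j=K$ under each hypothesis. We obtain
$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le A\ell\Big[\Big(\frac Nd\Big)^K+\frac\ell d+\frac1{\sqrt d}\Big]+\frac{C\ell}\sigma.
$$
Together with (15), this proves (12). We now prove the three lemmas.

### C. Proof of Lemma B.2

We may assume that $I_0$ and $I_1$ are finite. Let $\phi$ be the standard Gaussian law. The logarithmic Sobolev inequality [22] and Talagrand's transportation inequality [23] state that
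$$
\mathbb E_{Q_h}F_h=\mathrm{KL}(Q_h\|\phi)\le I_h/2,\qquad W_2^2(Q_h,\phi)\le2\,\mathrm{KL}(Q_h\|\phi).
$$
Hence there is a coupling $X_0\sim Q_0$, $X_1\sim Q_1$ with $\mathbb E\|X_1-X_0\|^2\le(\sqrt{I_0}+\sqrt{I_1})^2$. By the Hessian bound,
$$
F_0(X_1)\ge F_0(X_0)+\langle\nabla F_0(X_0),X_1-X_0\rangle-\tfrac\lambda2\|X_1-X_0\|^2.
$$
Since $\mathbb EF_0(X_0)\ge0$, we get
$$
\mathbb E[F_1(X_1)-F_0(X_1)]\le\tfrac12I_1+\sqrt{I_0}\big(\sqrt{I_0}+\sqrt{I_1}\big)+\lambda(I_0+I_1).
$$
The left side is $\mathrm{KL}(Q_1\|Q_0)$, and the right side is at most $(2+\lambda)(I_0+I_1)$. ∎

### D. Proof of Lemma B.3

The short rows contribute at most $C\ell$ to $\|Y_j\|_k$. Let $Y$ be the sum over the long rows.

Fix a long row $i$ and write $\xi=(y_i,x_i)$. Let $u_0=u_0'$ be the unit vector of the $y$ coordinate, so that $z_{il}=u_l^T\xi$ for $0\le l\le K$. We have $r_{ij}=((I-\Gamma^{-1})z_i)_j$. As $\Gamma$ is tridiagonal with unit diagonal,
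$$
e:=\mathbb E[r_{ij}\xi\mid U]=\sum_l(\Gamma-I)_{jl}u_l=\sum_{l=j\pm1}\Gamma_{jl}u_l.
$$
Terms with $l=K+1$ are omitted. Condition on $U$ and on all the data except row $i$. Gaussian integration by parts in $\xi$ gives
$$
\mathbb E[r_{ij}r'_{ij}Y^{k-1}]=\mathbb E\,\partial_e\Big[\sum_{U'}P(U'\mid\mathcal D)\,r'_{ij}Y^{k-1}\Big],\tag{17}
$$
where $\partial_e$ is the derivative in the direction $e$. The sum is finite, and its terms and their derivatives grow at most polynomially, so this step is valid.

Put $\bar q=|q_{j-1}|+|q_{j+1}|$. The derivative $\partial_ez'_{il}$ equals $\Gamma_{jl}q_l$ for $l=j\pm1$, and is zero otherwise. Therefore
$$
|\partial_er'_{ij}|\le C\bar q,\qquad|\partial_eY|\le C(|r_{ij}|+|r'_{ij}|),
$$
and
$$
\partial_e\log P(U'\mid\mathcal D)=W-\mathbb E[W\mid U,\mathcal D],\qquad W=\sum_{l=j\pm1}\Gamma_{jl}q_lr'_{il}.
$$
All $r_{il}$ and $r'_{il}$ have bounded moments of each fixed order. In particular $\|W\|_{3k/2}\le C\|\bar q\|_{2k}$. By Hölder's inequality, (17) is at most
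$$
C\|\bar q\|_{2k}\|Y\|_k^{k-1}+C\|Y\|_k^{k-2}.
$$
Summing over the long rows gives $\|Y\|_k^2\le CN\|\bar q\|_{2k}\|Y\|_k+CN$. The lemma follows. ∎

### E. Proof of Lemma B.4

*Step 1: Removing one section.* Fix a section of group $j$, and let $X_1,\ldots,X_M\in\mathbb R^{N+\ell}$ be its data columns. Let $\mathcal D^-$ be $\mathcal D$ without these columns, and let $H$ be $U$ without this section. Let $v$ be the column selected by $u_j$, multiplied by its sign.

The section contributes $v/\sqrt\sigma$ to $(z_{ij})_i$. Since $f_i$ is quadratic,
$$
\sum_if_i(z_i)=f^-(H,\mathcal D^-)+\frac{v^T\tilde r}{\sqrt\sigma}-\frac{v^T\Theta v}{2\sigma}
$$
for some function $f^-$. Here $\Theta=\operatorname{diag}(-\partial_j^2f_i)$ is bounded, and
$$
\tilde r=r_j+\Theta v/\sqrt\sigma\tag{18}
$$
is a function of $(H,\mathcal D^-)$.

Thus, given $(H,\mathcal D^-)$, the selected position and sign are uniform and the other columns are standard normal. Independently of these,
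$$
v\sim\mathcal N(\bar v,\Sigma),\qquad\Sigma=(I+\Theta/\sigma)^{-1},\qquad\bar v=\Sigma\tilde r/\sqrt\sigma.
$$
Let $\Lambda_H$ be the density of this law relative to $\mathcal N(0,I)$, and let $\nu$ be the posterior of $H$ given $\mathcal D^-$. Given $\mathcal D$, the posterior probability of $H'$, position $t$ and sign $\pm$ is
$$
\frac{\nu(H')\Lambda_{H'}(\pm X_t)}{2M\mathcal Z},\qquad\mathcal Z=\frac1{2M}\sum_{t,\pm}\sum_{H''}\nu(H'')\Lambda_{H''}(\pm X_t).\tag{19}
$$
With the other columns fixed, $\mathcal Z=\mathcal Z(v)$ is an even function of $v$.

Write $\tilde{\mathbb E}$ for expectation when $H'$ is instead drawn from $\nu$, independently of everything else given $\mathcal D^-$. Decompose $q_j=q^++q^-$, where $q^+\in\{0,\pm1/\sigma\}$ is the contribution of the section. Define
$$
G_\pm(v)=\frac{\Lambda_{H'}(v)\pm\Lambda_{H'}(-v)}{2\mathcal Z(v)}.
$$
By (19), every function $F(H,H')$ satisfies
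$$
\mathbb E[q^+F]=\frac1d\tilde{\mathbb E}[FG_-(v)],\qquad\mathbb E[(q^+)^2F]=\frac1{\sigma d}\tilde{\mathbb E}[FG_+(v)].
$$
Symmetry among the sections gives $\mathbb Eq_j^k=\sigma\mathbb E[q^+q_j^{k-1}]$. The mean value theorem then yields
$$
\mathbb Eq_j^k\le\frac\sigma d\tilde{\mathbb E}\big[(q^-)^{k-1}G_-(v)\big]+\frac kd\tilde{\mathbb E}\big[(|q^-|+1/\sigma)^{k-2}G_+(v)\big].\tag{20}
$$

*Step 2: Comparing the two expectations.* For any vector $g=g(H,\mathcal D^-)$ with finite moments and any even $t$, Jensen's inequality gives
$$
\tilde{\mathbb E}(g^Tg')^t=\mathbb E\big\|\mathbb E[g^{\otimes t}\mid\mathcal D^-]\big\|^2\le\mathbb E\big\|\mathbb E[g^{\otimes t}\mid\mathcal D]\big\|^2=\mathbb E(g^Tg')^t.
$$
Apply this to $u_j$ with the section removed, and to $\tilde r$. The variables $\|r_j\|$ and $\|v\|$ have $L^t$ norms at most $C\sqrt N$ for each fixed $t$. Using (18), we obtain
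$$
\big(\tilde{\mathbb E}|q^-|^k\big)^{1/k}\le\|q_j\|_k+\frac1\sigma,\qquad\big(\tilde{\mathbb E}|\tilde r^T\tilde r'|^{2k}\big)^{1/(2k)}\le\|Y_j\|_{2k}+\frac{CN}{\sqrt\sigma}.\tag{21}
$$

*Step 3: Moments of the density ratios.* Write $v=v_0+\bar v$, and put $v_\lambda=v_0+\lambda\bar v$ for $\lambda\in[0,1]$. Under $\tilde{\mathbb E}$, the vector $v_0\sim\mathcal N(0,\Sigma)$ is independent of $\mathcal D^-,H,H'$ and the other columns. The formula for a Gaussian density gives
$$
|\log\Lambda_{H'}(\pm v_\lambda)|\le\frac{|v_0^T\tilde r'|}{\sqrt\sigma}+\frac C\sigma\big(N+\|v_0\|^2+\|\tilde r\|^2+\|\tilde r'\|^2\big).
$$
Each of $v_0,\tilde r,\tilde r'$ is marginally a vector of at most $2N$ independent centered Gaussian variables with bounded variances. For $\tilde r$ this follows from (18), and $\tilde r'$ has the same law as $\tilde r$. Any such vector $g$ satisfies $\mathbb E\exp(t\|g\|^2/\sigma)\le e^{C_tN/\sigma}$ for fixed $t$ and large $\sigma$. Also,
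$$
\tilde{\mathbb E}\exp\big(t|v_0^T\tilde r'|/\sqrt\sigma\big)\le2\,\tilde{\mathbb E}\exp\big(Ct^2\|\tilde r'\|^2/\sigma\big).
$$
By Hölder's inequality, $\Lambda_{H'}(\pm v_\lambda)$ and its reciprocal have moments of any fixed order at most $A$, uniformly in $\lambda$. The same argument applies with any other column in place of $v_\lambda$. Since $\mathcal Z$ is an average of such terms, Jensen's inequality gives the same moment bounds for $1/\mathcal Z(v_\lambda)$. In particular, they hold for $G_+(v)$.

*Step 4: The odd term.* The function $G_-$ is odd, so $G_-(v_0)$ has conditional mean zero. Hence
$$
\tilde{\mathbb E}\big[(q^-)^{k-1}G_-(v)\big]=\int_0^1\tilde{\mathbb E}\Big[(q^-)^{k-1}\frac{\partial}{\partial\lambda}G_-(v_\lambda)\Big]d\lambda.\tag{22}
$$
The logarithmic derivatives of the density ratios are
$$
W_\pm(H'):=\frac\partial{\partial\lambda}\log\Lambda_{H'}(\pm v_\lambda)=\frac{\pm\tilde r^T\Sigma\tilde r'-\bar v^T\Theta v_\lambda}\sigma.
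$$
We have $\|\Sigma-I\|\le C/\sigma$ and $\|\bar v\|\le C\|\tilde r\|/\sqrt\sigma$. By (21), the $L^{2k}$ norm of $W_\pm$ under $\tilde{\mathbb E}$ is therefore at most $C(\|Y_j\|_{2k}+N/\sqrt\sigma)/\sigma$.

By the quotient rule, $|\partial G_-(v_\lambda)/\partial\lambda|$ is at most a sum, over the choices of signs, of the terms
$$
\frac{\Lambda_{H'}(\pm v_\lambda)|W_\pm(H')|}{\mathcal Z(v_\lambda)}\quad\text{and}\quad\frac{\Lambda_{H'}(\pm v_\lambda)}{\mathcal Z(v_\lambda)^2}\sum_{H''}\nu(H'')\Lambda_{H''}(\pm v_\lambda)|W_\pm(H'')|.
$$
Apply Hölder's inequality and Step 3, with Jensen's inequality for the average over $H''$. Since $N/\sqrt\sigma\le A\sqrt N$, each term has $L^k$ norm at most $A(\|Y_j\|_{2k}+\sqrt N)/\sigma$.

*Step 5: Conclusion.* If $\|q_j\|_k\le2/\sigma$, there is nothing to prove. Otherwise (21) shows that $|q^-|+1/\sigma$ has $L^k$ norm at most $2\|q_j\|_k$ under $\tilde{\mathbb E}$. Substituting (22) and the bounds of Steps 3 and 4 into (20) gives
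$$
\|q_j\|_k^k\le\frac Ad\big(\|Y_j\|_{2k}+\sqrt N\big)\|q_j\|_k^{k-1}+\frac Ad\|q_j\|_k^{k-2}.
$$
Divide by $\|q_j\|_k^{k-2}$, solve the quadratic inequality, and use $\sqrt N/d\le Ad^{-1/2}$. This proves the lemma. ∎

## Appendix C: Proof of Corollary III.3

If $(m/C_1,n_0)$ satisfies (13) with $H=H_+$, then $(m,\lceil C_1n_0\rceil)$ satisfies the conditions of Theorem III.1. Every finite value of $\psi(\cdot\,;H_+)$ is at most $\max\{p,L\}$, so the resulting delay lies in the range (5). This proves the upper bounds in (a) and (b).

For the lower bound in (a), let $(m,n)$ be achievable, so that $\ell\ge cL$. Put $t=p/s^2$. Suppose, for a small constant $\delta$, that
$$
\ell<\delta\sqrt{pL},\qquad\ell<\delta L(p/N)^K,\qquad N<\delta s\log(e+t).\tag{23}
$$
Then $e^{CN/s}\le(e+t)^{1/4}$ and $\ell/s\le\delta L$.

- If $t\le1$, the left side of (12) is at most $C\delta L$ by the first two inequalities of (23).
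- If $t>1$, then $N/\sqrt p\le\delta\log(e+t)/\sqrt t\le1$. The first term of (12) is at most $3(e+t)^{1/4}N/\sqrt p\le C\delta$.

In both cases (12) fails when $\delta$ is small enough. Hence one of the inequalities in (23) is false. It follows that $(Cm,Cn)$ satisfies (13) with $H=H_-$, which proves (a).

For the converse in (b), let $n=D(m)\le\alpha L$. Since $m\ge\ell\ge cL$, we have $N\le C\alpha m$. It therefore suffices to show that $N\ge\delta H_+$ for some $\delta=\delta(\alpha)>0$.

Suppose not, and put $t=p/s$. From $cL\le N<\delta s\log(et)\le\delta sL$ we get $s\ge c/\delta$. For small $\delta$ we also have $e^{CN/s}\le\sqrt{et}$ and $N/p\le\delta\log(et)/t\le1$. The left side of (12) is then at most
$$
\alpha L\Big[\sqrt{et}\Big(\frac{2\delta\log(et)}t+\frac1{\sqrt p}\Big)+\frac1s\Big]\le C\alpha L\big(\delta+s^{-1/2}\big)\le C\alpha\sqrt\delta\,L.
$$
This contradicts (12) for small $\delta$. ∎
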